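# Conditional Independence Testing and Causal Discovery with One Sample per Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) tests for heteroskedastic data typically estimate the changing parts of the distribution on windows of similar observations. We ask how long these windows must be. The data are independent Gaussian vectors whose well-conditioned covariance matrix may be replaced by any other after every $\lambda$ observations. Variances, regression slopes and the signs of dependencies may all change. We determine the sample size needed to distinguish CI given $k$ variables from partial correlations of modulus at least $\varepsilon$. For $\lambda\ge2$ it is of exact order $\varepsilon^{-4}\log^{(k+2-\lambda)_+}(1/\varepsilon)$. For $\lambda=1$, where no two observations need share a distribution, it is still finite and equals $\exp(\Theta(\varepsilon^{-2}))$. Consequently, under strong faithfulness the PC algorithm can be made uniformly consistent without stationarity, smoothness or expert knowledge of what drives the changes. For bounded-degree graphs on $d$ nodes, $\exp(\Theta(\varepsilon^{-2}))\log d$ samples are then necessary and sufficient.

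## 1 Introduction

Constraint-based causal discovery turns the answers of CI tests into a graph. Its standard representative is the PC algorithm (Spirtes et al., 2000). For identically distributed Gaussian data, PC with the partial correlation test is uniformly consistent under *strong faithfulness*, which requires the relevant nonzero partial correlations to have modulus at least $\varepsilon$ (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007).

Data collected across seasons, sites or regimes are rarely identically distributed. Günther et al. (2022) show that heteroskedasticity harms both the calibration and the power of the partial correlation test. Their weighted least squares version, ParCorr-WLS, rests on three conditions. The regression slopes are constant, an expert names the driver of each variance, and each variance can be estimated on a window of growing length.

They single out *indirect* heteroskedasticity as the main obstacle. It is inherited from variables outside the test, so the expert's list does not describe it. As we will see, it can move every entry of the covariance matrix of the tested variables. So can a change in the causal coefficients. Such changes need not be slow, for instance when records from many sites are pooled without labels. This raises a basic question: for how many observations must a distribution persist before its conditional independences can be learned?

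**Our contributions** are matching upper and lower bounds for every fixed window length $\lambda$ and every number $k$ of conditioning variables.

| Covariance matrix constant over | Samples needed for one CI test |
|---|---|
| the whole sample (classical) | $\Theta(\varepsilon^{-2})$ |
| windows of length $\lambda\ge k+2$ | $\Theta(\varepsilon^{-4})$ |
| windows of length $2\le\lambda\le k+1$ | $\Theta(\varepsilon^{-4}\log^{k+2-\lambda}(1/\varepsilon))$ |
| single observations | $\exp(\Theta(\varepsilon^{-2}))$ |

Thus one observation per distribution is enough. A second one reduces the cost from exponential to polynomial, even when it is too few to fit the regressions. The main technical result is the lower bound in the last row. It constructs a mixture of independent Gaussian pairs and a mixture of pairs with $|\rho|\ge\varepsilon$ that agree up to $\exp(-c/\varepsilon^2)$. We then transfer the results to the PC algorithm.

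## 2 Related Work

Most methods for changing distributions let neighbouring observations inform one another. Zhou et al. (2010) assume smooth covariances, and Tran et al. (2020) use stationary blocks. Huang et al. (2020) condition on a time or domain index, and Rabel and Runge (2025) exploit persistent regimes. Mesters et al. (2026) allow very general noise scales but keep the coefficients fixed.

The test closest to ours is that of Wieck-Sosa et al. (2025), whose null hypothesis is also CI at every time. It covers nonlinear and serially dependent data. It requires estimates of the time-varying regressions, which cannot be consistent in our setting.

Mazaheri et al. (2023) learn graphs from unlabelled mixtures with a bounded number of classes. Guo et al. (2023) use two observations per environment, assuming that the mechanisms are drawn independently. We make neither assumption. For discrete data, Canonne et al. (2018) test CI using strata with at least four observations.

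Several of our tools have precedents. Identifying Gaussian mixtures from their tails goes back to Bruni and Koch (1985). Localizing where the regressors vanish is used for random coefficient panels by Graham and Powell (2012); see Botosaru and Powell (2026) for panels with fewer periods than coefficients. Moment matching is a standard route to lower bounds (Lepski et al., 1999), and Kim (2014) obtains logarithmic factors for normal mixtures from orthogonal polynomials. To our knowledge, the last two rows of the table are new.

## 3 Problem setting

### 3.1 Unrestricted heteroskedasticity in causal models

Let $G$ be a directed acyclic graph on $d$ nodes. We consider the structural causal model (SCM)

$$X^i_t=\sum_{j\in Pa(i)}b_{ij,t}X^j_t+h_{i,t}N^i_t,\qquad i=1,\dots,d,\quad t=1,\dots,n,\tag{1}$$

with independent standard Gaussian noise. The numbers $b_{ij,t}$ and $h_{i,t}>0$ are unknown. Constant coefficients give the sampling-index model of Günther et al. (2022).

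One CI test sees independent vectors $(X_t,Y_t,Z_t)\sim\mathcal N(0,\Sigma_t)$ with $Z_t\in\mathbb R^k$. Let $\rho_t$ be the partial correlation of $X_t$ and $Y_t$ given $Z_t$.

**Assumption 1 (Conditioning).** For some $M>1$, every $\Sigma_t$ belongs to the set $\mathcal S_M$ of symmetric matrices with eigenvalues in $[1/M,M]$.

**Assumption 2 (Windows).** The indices are split into consecutive windows of length $\lambda$, and $\Sigma_t$ is constant on each window.

For $\lambda=1$, Assumption 2 imposes nothing. We test

$$H_0:\ \rho_t=0\ \text{ for all }t\qquad\text{against}\qquad H_1(\varepsilon):\ |\rho_t|\ge\varepsilon\ \text{ for all }t.$$

Let $n^*(\varepsilon)$ be the least $n$ at which some test has both error probabilities at most $1/4$, for all admissible sequences $(\Sigma_t)$. A guarantee of this kind also holds when the sequence is drawn at random beforehand. In particular, $\lambda=1$ covers unlabelled mixtures with infinitely many components.

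Unless stated otherwise, $c,C$ are positive constants that depend only on $k,\lambda,M$ and may change from line to line.

### 3.2 Effects of a changing covariance matrix

The following statements are proved in Supplement A.1.

**Effect 1.** *Every sequence with $\|\Sigma_t-I\|<1/(2k+4)$ in operator norm is a margin of an SCM (1) with constant coefficients.*

So indirect heteroskedasticity alone produces arbitrary sequences near the identity. Our lower bounds hold for every $M>1$. They therefore apply to any CI test that is valid on all margins of the constant-coefficient model.

**Effect 2.** *The pooled partial correlation can converge to $1/2$ under $H_0$, and to $0$ under $H_1(1/\sqrt2)$, while the variances about the limiting pooled regressions are constant in $t$.*

In these examples the ideal index-dependent weights are constant, so weighting does not help.

**Effect 3.** *Let $\lambda=1$. There are two random sequences in $\mathcal S_M$ that generate the same law of the data, such that almost surely the first satisfies $H_0$ and the second has $\rho_t\neq0$ for every $t$.*

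Ordinary faithfulness therefore does not even give identifiability. The gap $\varepsilon$ is what makes the problem solvable.

## 4 Optimal conditional independence tests and causal discovery

### 4.1 Tests for windows of any length

For $\lambda=1$ we keep the observations in which $Z$ is moderate and $X$ is very large. Dependence of either sign then forces $Y$ to be large. Define

$$A=\{\|Z\|\le1,\ |X|\ge6M^2/\varepsilon\}.$$

**Lemma 1.** *Let $(X,Y,Z)\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal S_M$, and let $0<\varepsilon\le1$. Then $\mathbb P(A)\ge e^{-C/\varepsilon^2}$. Moreover, $\mathbb P(|Y|>3M\mid A)$ is at most $1/4$ if $\rho=0$ and at least $3/4$ if $|\rho|\ge\varepsilon$.*

For $\lambda\ge2$, put $m=(k+2-\lambda)_+$. Within a window we can regress out $k-m$ coordinates of $Z$ and still keep two observations. We handle the other $m$ coordinates by localizing at zero, where the unknown slopes have no effect. Set

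$$\theta=\frac{e^{-M}}{M(2\pi M)^{m/2}},\qquad R^2=2M\log\frac{8(m+1)M^{m+1}e^M}{\varepsilon},\qquad \psi(x,y,z)=\sin x\,\sin y\prod_{i=1}^m\frac{\sin Rz_i}{\pi z_i}.$$

**Lemma 2.** *Let $(X,Y,Z)\sim\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal S_M$ and $Z\in\mathbb R^m$. Then $|\mathbb E\psi|\le\theta\varepsilon/4$ if $\rho=0$, and $|\mathbb E\psi|\ge3\theta\varepsilon/4$ if $|\rho|\ge\varepsilon$. Also $|\psi|\le R^m$ and $\mathbb E\psi^2\le CR^m$.*

Multiplying the scores of two observations from one window removes the unknown sign.

> **Algorithm 1.**
> **Data:** observations of $X,Y,Z$, window length $\lambda$, bounds $M$ and $\varepsilon$.
> **Result:** a decision on $H_0$.
>
> If $\lambda=1$, reject when strictly more than half of the observations in $A$ have $|Y_t|>3M$.
>
> If $\lambda\ge2$:
> 1. In each window, choose orthonormal $u_1,u_2\in\mathbb R^\lambda$ that are orthogonal to the first $k-m$ columns of $Z$ and depend only on these columns.
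> 2. Let $W$ be the matrix of the remaining $m+2$ columns, and compute $T=\psi(W^\top u_1)\,\psi(W^\top u_2)$.
> 3. Reject when the average of $T$ over the windows exceeds $\theta^2\varepsilon^2/4$.

The next lemma shows that no test can do essentially better. For a prior on $\mathcal S_M$, its *window density* is the density of $\lambda$ independent $\mathcal N(0,\Sigma)$ vectors, averaged over $\Sigma$.

**Lemma 3.** *For all sufficiently small $\varepsilon$ there are priors on $\mathcal S_M$, supported on $\{\rho=0\}$ and on $\{|\rho|\ge\varepsilon\}$, whose window densities $f_0,f_1$ satisfy*

$$\chi^2(f_1\|f_0)\le\begin{cases}e^{-c/\varepsilon^2},&\lambda=1,\\ C\varepsilon^4\log^{-m}(1/\varepsilon),&\lambda\ge2.\end{cases}$$

Together, the three lemmas give the first main result.

**Theorem 1.** *Fix $k\ge0$, $\lambda\ge1$ and $M>1$. Under Assumptions 1 and 2, for all sufficiently small $\varepsilon$,*

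$$e^{c/\varepsilon^2}\le n^*(\varepsilon)\le e^{C/\varepsilon^2}\qquad\text{if }\lambda=1,$$

$$c\,\varepsilon^{-4}\log^m(1/\varepsilon)\le n^*(\varepsilon)\le C\varepsilon^{-4}\log^m(1/\varepsilon)\qquad\text{if }\lambda\ge2.$$

*If $\bar n$ denotes the upper bound, both error probabilities of Algorithm 1 are at most $\exp(-n/\bar n)$ at every sample size.*

Equivalently, the smallest detectable $\varepsilon$ has exact order $(\log n)^{-1/2}$ for $\lambda=1$, and $n^{-1/4}(\log n)^{m/4}$ for $\lambda\ge2$.

### 4.2 Extension to the PC algorithm

We impose strong faithfulness on each observation separately.

**Assumption 3 (PC algorithm).** The graph $G$ in (1) has maximal degree at most $k$. Every set of at most $k+2$ variables satisfies Assumptions 1 and 2. If $i$ and $j$ are d-connected given $S$ with $|S|\le k$, their partial correlation given $S$ has modulus at least $\varepsilon$ at every $t$.

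**Theorem 2.** *Fix $k\ge1$, $\lambda\ge1$ and $M>1$. Let $\varepsilon$ be sufficiently small and let $d\ge2$.*

*(a) Under Assumption 3, the PC algorithm with Algorithm 1 as its CI test returns the Markov equivalence class of $G$ with probability at least $1-(k+1)d^{k+2}\exp(-n/\bar n)$.*

*(b) Any procedure that returns this class with probability at least $3/4$ in every model satisfying Assumption 3 needs $n\ge e^{c/\varepsilon^2}\log d$ if $\lambda=1$, and $n\ge c\,\varepsilon^{-4}\log d$ if $\lambda\ge2$.*

For fixed $k,M,\varepsilon$, the graph can thus have exponentially many nodes in $n$, even if every coefficient and every variance changes at every step.

## 5 Discussion and Outlook

The main **strength** of these results is that the covariance matrices of different windows need not be related in any way. The guarantees hold at finite sample sizes, and the lower bounds apply to all procedures.

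The main **weakness** is the model class. Observations are centered, Gaussian and independent over time, and parent-dependent noise scales are not covered. Strong faithfulness is restrictive (Uhler et al., 2013), although Effect 3 shows that ordinary faithfulness cannot replace it. The tests use $M$ and $\varepsilon$. If these are unknown, letting $M\to\infty$ and $\varepsilon\to0$ slowly enough preserves consistency. We have not optimized constants or run simulations. The lower bounds do not apply if one may assume both constant coefficients and faithfulness of the pooled covariance matrix.

**In future work** one could determine the dependence on $k$. For $\lambda\ge2$, the logarithmic factor is necessary for a single CI test, but we do not know whether it is necessary for recovering the whole graph.

**In conclusion**, Gaussian causal discovery does not require the distribution to persist at all. It requires persistence over two observations if the sample size is to be polynomial in $1/\varepsilon$.

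## A Supplement

### A.1 Proof of Effects 1–3

**Effect 1.** Let $p=k+2$. For each pair $i<j$, add two hidden root nodes with constant loading vectors $e_i\pm e_j$ and variances $1/(4p)\pm\Sigma_{t,ij}/2$. Give the observed node $i$ the noise variance $\Sigma_{t,ii}-(p-1)/(2p)$. All these variances are positive, and the observed covariance matrix is $\Sigma_t$. ∎

**Effect 2.** Let $s_t=1$ on half of the windows and $s_t=-1$ on the others. Take $Z_t=N_t^Z$, $X_t=s_tZ_t+N_t^X$ and $Y_t=s_tZ_t+N_t^Y$. Then $H_0$ holds and the pooled slopes tend to zero. At each $t$, $X_t$ and $Y_t$ have variance 2 and covariance 1. For the second claim, take $X_t=N_t^X$ and $Y_t=s_tX_t+N_t^Y$. ∎

**Effect 3.** Let $\phi$ be uniform on $[0,2\pi]$, let $r>0$ be small, and put

$$\Sigma^{(0)}=(1+r\cos\phi)I,\qquad \Sigma^{(1)}=I+r\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.$$

If $u$ has polar angle $\alpha$, then $u^\top\Sigma^{(1)}u=\|u\|^2(1+r\cos(\phi-2\alpha))$. This has the same law as $u^\top\Sigma^{(0)}u$, so the two Gaussian mixtures have the same characteristic function. Draw $\phi$ independently for each $t$ and append an independent standard Gaussian $Z$. This identity is an instance of the mean value theorem of Ásgeirsson (1937). ∎

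### A.2 Proof of Lemmas 1 and 2

**Lemma 1.** The density of $(X,Z)$ is at least $c\exp(-M(x^2+\|z\|^2)/2)$, which gives the bound on $\mathbb P(A)$.

Write $Y=\beta X+g^\top Z+e$, with $e$ independent of $(X,Z)$. Since $\operatorname{Var}Y\le M$, we have $\|g\|\le M$ and $\mathbb P(|e|\ge2M)\le1/4$. With $K=\Sigma^{-1}$ we have $\beta=\rho\sqrt{K_{11}/K_{22}}$, so $|\beta|\ge|\rho|/M$. On $A$ it follows that $|Y|\le M+|e|$ if $\rho=0$, and $|Y|\ge5M-|e|$ if $|\rho|\ge\varepsilon$. ∎

**Lemma 2.** We have

$$\mathbb E\psi=(2\pi)^{-m}\int_{[-R,R]^m}\mathbb E\big[\sin X\sin Y\,e^{i\xi\cdot Z}\big]\,d\xi .$$

The integrand has modulus at most $e^{-\|\xi\|^2/(2M)}$. Extending the integral to $\mathbb R^m$ therefore changes the right side by at most $2m(M/2\pi)^{m/2}e^{-R^2/(2M)}\le\theta\varepsilon/4$.

Let $p_Z$ be the density of $Z$, and let $\Gamma$ be the conditional covariance matrix of $(X,Y)$ given $Z$. By Fourier inversion, the extended expression equals

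$$p_Z(0)\,\mathbb E[\sin X\sin Y\mid Z=0]=p_Z(0)\,e^{-(\Gamma_{11}+\Gamma_{22})/2}\sinh\Gamma_{12}.$$

It vanishes if $\rho=0$. Since $\Gamma\in\mathcal S_M$, its modulus is at least $\theta|\rho|$. The last two claims follow from $|\sin Rz|\le R|z|$, $p_Z\le C$ and $\int(\sin Rz/\pi z)^2dz=R/\pi$. ∎

### A.3 Proof of Lemma 3 for $\lambda=1$

By appending an independent standard Gaussian $Z$, we may take $k=0$. We perturb the identity matrix by diagonal entries $a,b$ and an off-diagonal entry $\pm\gamma$ of random sign. The resulting mixture depends on the measure $\mu$ of $(a,b,\gamma)$ only through

$$\mathcal L\mu(\zeta)=\int e^{\zeta_1a+\zeta_2b}\cosh\!\big(2\gamma\sqrt{\zeta_1\zeta_2}\big)\,d\mu,\qquad\zeta\in\mathbb C^2 .$$

The choice of square root does not matter. We seek two positive measures with almost the same transform, one on $\{\gamma\ge\delta\}$ and one on $\{\gamma=0\}$.

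The difficulty is positivity, since the hyperbolic cosine changes sign when $\zeta_1\zeta_2<0$. We first solve the problem near each real value of $\zeta$ and then glue the solutions together. In Steps 1–3, constants without a subscript are absolute.

Let $D\ge1$. For $z\in\mathbb C$ and $r\in\mathbb R$, put

$$\Delta(z,r)=1+|z-r|^2\Big\{(1+|z|+|r|)^{-3/2}+\frac1D\Big\}+|\operatorname{Re}z|\,\mathbb 1\{r\operatorname{Re}z<0\}.$$

For pairs, put $\Delta(\zeta,r)=\Delta(\zeta_1,r_1)+\Delta(\zeta_2,r_2)$.

#### Step 1: Local solutions

**Lemma 4.** *For every $\eta\in(0,1)$ there is $\kappa\in(0,1/2]$ with the following property. If $D=\kappa/\delta^2\ge1$, there are finitely supported positive measures $\mu_r$ on $[-1,1]^2\times[\delta,5\delta]$, depending measurably on $r\in[-4D,4D]^2$, such that*

$$|\mathcal L\mu_r(\zeta)-1|\le\eta\,e^{\eta\Delta(\zeta,r)}\qquad\text{for all }\zeta\in\mathbb C^2.\tag{2}$$

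*Proof.* Write $\Delta=\Delta(\zeta,r)$ and $\tau=\sqrt\kappa\,\Delta$. It suffices to prove

$$|\mathcal L\mu_r(\zeta)-1|\le\eta/2+C_\eta\sqrt\tau\,e^{C\tau}\tag{3}$$

with constants independent of $\kappa$. Then (2) follows by taking $\kappa$ small.

Put $u_i=\zeta_i-r_i$, $S^2=4\delta^2\zeta_1\zeta_2$, $S_0^2=4\delta^2r_1r_2$ and $\Omega=|S_0|$. The definition of $\Delta$ gives

$$|u_i|^2\le D\Delta,\qquad |u_i|^2\le\Delta\,(1+2|r_i|+|u_i|)^{3/2}.$$

The second inequality implies $|u_i|\le C(|r_i|^{3/4}\sqrt\Delta+\Delta^2)$. Since $\delta^2|r_i|\le4\kappa$, we obtain

$$|S^2-S_0^2|\le4\delta^2\big(|u_1r_2|+|u_2r_1|+|u_1u_2|\big)\le C\big(\Omega^{3/2}\sqrt\tau+\tau^2\big),\qquad |S|\le C(\Omega+\tau).\tag{4}$$

Fix $\Omega_0\ge7$ with $2^{1-\Omega_0/\pi}\le\eta/2$.

**Case 1: $\Omega\le\Omega_0$.** Let $g$ be the smallest number in $[1,5]$ with $\cosh(gS_0)\ge1/2$. If $S_0$ is real or $\Omega\le\pi/3$, then $g=1$. Otherwise $[\Omega,5\Omega]$ has length at least $4\pi/3$ and meets $\{\cos\ge1/2\}$, so $g$ exists.

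Let $\mu_r$ have mass $1/\cosh(gS_0)$ at $(0,0,g\delta)$. Its transform is $\cosh(gS)/\cosh(gS_0)$. The derivative of $s\mapsto\cosh(g\sqrt s)$ has modulus at most $Ce^{5\sqrt{|s|}}$, so (4) gives (3).

In the remaining cases $\Omega>\Omega_0$, and hence $|r_i|\ge\Omega^2/(16\kappa)\ge1$. Put $v_i=u_i/r_i$ and $v=\max_i|v_i|$. From $\Delta\ge|r_i|^{1/2}|v_i|^2(3+|v_i|)^{-3/2}$ we get

$$\tau\ge\Omega\min(v,1)^2/32.\tag{5}$$

In each case we define $\mu_r$ and first check (3) for $v\le1/200$.

**Case 2: $\Omega>\Omega_0$ and $r_1r_2>0$.** Let $\mu_r$ have mass 2 at $(-\Omega/(2r_1),-\Omega/(2r_2),\delta)$. The first two coordinates have modulus at most $8\kappa/\Omega\le2\kappa\le1$. For $v\le1/200$,

$$\mathcal L\mu_r(\zeta)=\sum_\pm\exp\Big(-\frac\Omega2\big(\sqrt{1+v_1}\pm\sqrt{1+v_2}\big)^2\Big).$$

The term with the plus sign has modulus at most $e^{-\Omega}\le\eta/2$. By (5), the other exponent has modulus at most $2\Omega v^2\le64\tau$. This gives (3).

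**Case 3: $\Omega>\Omega_0$ and $r_1r_2<0$.** Let $L=\lceil\Omega/\pi\rceil$. The Taylor polynomial of $z^{-L}$ at $-1$ of degree $L-1$ is

$$T(z)=(-1)^L\sum_{j<L}\binom{L+j-1}{j}(1+z)^j .$$

The absolute values of its coefficients in powers of $z$ sum to at most $8^L$. Therefore

$$F(z)=z^L\{T(z)+8^L(1+z)^L\}=\sum_{j=L}^{2L}w_jz^j$$

has $w_j\ge0$ and $\sum_jw_j\le2\cdot16^L$. For $|1+z|\le1/32$, the Taylor remainder is at most $\sum_{j\ge L}2^{L+j-1}32^{-j}\le8^{-L}$. On this disc, then,

$$|F(z)-1|\le2^L(8^{-L}+4^{-L})\le2^{1-L}\le\eta/2 .$$

Let $\mu_r$ have mass $w_j$ at $(0,0,j\pi\delta/\Omega)$. The last coordinate lies in $[\delta,3\delta]$. The transform is $\{F(z)+F(1/z)\}/2$, where

$$z=e^{\pi S/\Omega}=\exp\big(i\pi\sqrt{1+v_1}\sqrt{1+v_2}\big).$$

For $v\le1/200$, both $z$ and $1/z$ are within $1/32$ of $-1$. This gives (3).

**Cases 2 and 3 with $v>1/200$.** Now (5) gives $\Omega\le C\tau$, and in particular $\tau\ge c$. The mass of $\mu_r$ is at most $Ce^{C\Omega}$. On its support the hyperbolic cosine has modulus at most $e^{3|S|}$. Each shift $a,b$ is zero or has the sign opposite to the corresponding $r_i$. So the last term in the definition of $\Delta$ gives $\operatorname{Re}(\zeta_1a+\zeta_2b)\le2\kappa\Delta\le2\tau$. With (4) we get $|\mathcal L\mu_r(\zeta)|\le Ce^{C\tau}$, which implies (3). ∎

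#### Step 2: A density for gluing

Let $B$ be the density of

$$\sum_{j\ge1}\frac{U_j}{2j^2}+\frac N{\sqrt D},$$

where the $U_j$ are uniform on $[-1,1]$, $N$ is standard Gaussian, and all are independent. The series lies in $[-1,1]$. It is the classical construction of a smooth bump (Hörmander, 1983, Section 1.3). The density $B$ is log-concave, since convolutions and weak limits preserve log-concavity.

Let $\Lambda$ be its cumulant generating function. Then $|\Lambda'(p)-p/D|\le1$, and $\Lambda'$ is an increasing bijection of $\mathbb R$. Denote its inverse by $r(\cdot)$. Let $B_p(y)=e^{py-\Lambda(p)}B(y)$, with characteristic function $\varphi_p$. Write $\mathbb E_p$ for expectation over $V\sim B_p$.

**Lemma 5.** *There is an absolute constant $\eta_0>0$ such that, for all $p\in\mathbb R$ and $D\ge1$,*

$$\mathbb E_p\,e^{2\eta_0\Delta(p,r(V))}\le C,\qquad \int|\varphi_p(\xi)|\;\mathbb E_p\,e^{\eta_0\Delta(p+i\xi,\,r(V))}\,d\xi\le C\,(B_p*B_p)\big(2\Lambda'(p)\big).$$

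*Proof.* A uniform variable on $[-1,1]$ tilted by $s$ has variance $s^{-2}-\sinh^{-2}s\asymp(1+|s|)^{-2}$. Hence

$$\Lambda''(p)\asymp\sum_j(j^2+|p|)^{-2}+\frac1D\asymp(1+|p|)^{-3/2}+\frac1D.\tag{6}$$

Let $U,U'$ be independent copies of this tilted variable. If $|s|,|\omega|\le1$, then $|\mathbb Ee^{i\omega U}|^2=\mathbb E\cos\omega(U-U')\le1-c\omega^2$. Apply this to all summands with $2j^2\ge1+|p|+|\xi|$, and include the Gaussian factor. The result is

$$|\varphi_p(\xi)|\le e^{-cH(\xi)},\qquad H(\xi)=\xi^2\Big\{(1+|p|+|\xi|)^{-3/2}+\frac1D\Big\}.$$

The Cramér rate function of $B_p$ is $I(y)=\int_p^{r(y)}(s-p)\Lambda''(s)\,ds$. Chernoff's bound on each side of the mean gives $\mathbb P_p(I(V)\ge x)\le2e^{-x}$. So $\mathbb E_pe^{I(V)/2}\le3$.

Writing $r=r(y)$, (6) gives

$$I(y)\ge c\,(r-p)^2\Big\{(1+|p|+|r|)^{-3/2}+\frac1D\Big\}.$$

If $rp<0$ and $|p|\ge2$, the range of integration contains the interval between $0$ and $\operatorname{sgn}p$. In that case also $I(y)\ge c|p|$. Altogether,

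$$\Delta(p+i\xi,r(y))\le C\{1+I(y)+H(\xi)\}.$$

For small $\eta_0$ this proves the first claim. It also bounds the integral in the second claim by $C\int e^{-cH}d\xi$.

For $|\xi|\le1+|p|$ we have $H\ge c\Lambda''(p)\xi^2$, and otherwise $H\ge c|\xi|^{1/2}$. Since $\Lambda''\le C$, it follows that $\int e^{-cH}d\xi\le C\Lambda''(p)^{-1/2}$.

Finally, $B_p*B_p$ is log-concave with mean $2\Lambda'(p)$ and variance $2\Lambda''(p)$. At its mean, a log-concave density on $\mathbb R$ is at least $1/e$ times its maximum (Fradelizi, 1997). By Chebyshev's inequality, this maximum is at least $c\Lambda''(p)^{-1/2}$. ∎

#### Step 3: Gluing

Fix a small absolute constant $\eta\le\eta_0$ and take $\kappa$ from Lemma 4. Let $\delta\le1/10$ be so small that $D=\kappa/\delta^2$ satisfies $D\ge1$ and $\eta e^{\eta D}\ge1$. Put $\mu_r=0$ for $r\notin[-4D,4D]^2$.

Let $V,V'\in\mathbb R^2$ have four independent coordinates with density $B$, and write $r(V)=(r(V_1),r(V_2))$. Define $\mu$ as the expectation of the measure $\mu_{r(V)}$ translated by $(V+V',0)$. It is a positive measure on $\{\delta\le\gamma\le5\delta\}$, and

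$$\mathcal L\mu(\zeta)=\mathbb E\big[e^{\zeta\cdot V'}\big]\;\mathbb E\big[e^{\zeta\cdot V}\mathcal L\mu_{r(V)}(\zeta)\big].$$

For fixed $\delta$, the $\mu_r$ have uniformly bounded masses and supports. So $\mathcal L\mu$ is entire. The first factor gives it Gaussian decay in $\operatorname{Im}\zeta$, locally uniformly in $\operatorname{Re}\zeta$. By Cauchy's theorem,

$$\nu(x)=\frac1{4\pi^2}\int_{\mathbb R^2}e^{-(p+i\xi)\cdot x}\,\mathcal L\mu(p+i\xi)\,d\xi\tag{7}$$

does not depend on $p\in\mathbb R^2$. The function $\nu$ is real and decays faster than any exponential. Regard it as a signed measure on $\{\gamma=0\}$. Fourier inversion then gives $\mathcal L\nu=\mathcal L\mu$.

We show that $\nu$ is positive on $\mathcal Q=[-4,4]^2$. If every $\mathcal L\mu_r$ were equal to 1, formula (7) would give

$$w(x)=(B*B)(x_1)\,(B*B)(x_2).$$

Given $x$, choose $p_i=r(x_i/2)$ in (7). For $x\in\mathcal Q$ we have $|p_i|\le3D$. Then (2) holds at $\zeta=p+i\xi$ for *all* $r$: outside $[-4D,4D]^2$ its left side is 1, while $\Delta\ge D$. Taking absolute values and applying Lemma 5 in each coordinate yields

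$$|\nu(x)-w(x)|\le C\eta\prod_{i=1}^2e^{2\Lambda(p_i)-p_ix_i}(B_{p_i}*B_{p_i})(x_i)=C\eta\,w(x).$$

For $x\notin\mathcal Q$, the same argument applies with the bound $|\mathcal L\mu_r-1|\le e^{\eta\Delta}$. Since $C$ is absolute, we can choose $\eta$ so that

$$\nu\ge w/2\ \text{ on }\mathcal Q,\qquad |\nu|\le Cw\ \text{ on }\mathbb R^2.\tag{8}$$

#### Step 4: From transforms to priors

Let $\mu'$ and $\nu'$ be the restrictions to $(a,b)\in\mathcal Q$. Both are positive measures. Let $N'\sim\mathcal N(0,2I/D)$ be the Gaussian part of $V+V'$. In the construction of $\mu$, we always have $|a|+|b|+2\gamma\le7+\|N'\|_1$. Moreover, $(a,b)\notin\mathcal Q$ requires $\|N'\|_\infty>1$, which has probability at most $4e^{-D/4}$.

The mass of $\mu_{r(V)}$ is $\mathcal L\mu_{r(V)}(0)$. Its second moment is bounded by (2) and Lemma 5. By Cauchy–Schwarz and (8), for a sufficiently small absolute $c_1>0$,

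$$\int_{(a,b)\notin\mathcal Q}e^{c_1D(|a|+|b|+2\gamma)}\,d(\mu+|\nu|)\le C\,\mathbb E\Big[e^{2c_1D(7+\|N'\|_1)};\ \|N'\|_\infty>1\Big]^{1/2}\le Ce^{-cD}.$$

Hence $|\mathcal L\mu'-\mathcal L\nu'|\le Ce^{-cD}$ on $[-c_1D,0]^2$. In particular, the two masses differ by at most $Ce^{-cD}$. By (8), both exceed $1/4$ for small $\delta$.

Normalize the two measures, and map them to covariance matrices by

$$\Sigma=I+s\begin{pmatrix}a&\pm\gamma\\ \pm\gamma&b\end{pmatrix}$$

with a fair random sign. Choose $s=s(M)>0$ so small that all these matrices lie in $\mathcal S_{\min(M,\,1.1)}$. The correlation is zero under $\nu'$ and has modulus at least $s\delta/2$ under $\mu'$. Take $\delta=2\varepsilon/s$.

The characteristic function of $f_1$ at $u\in\mathbb R^2$ is

$$e^{-\|u\|^2/2}\,\mathcal L\mu'(-su_1^2/2,\,-su_2^2/2)\,/\,\mathcal L\mu'(0),$$

and that of $f_0$ is the same with $\nu'$. They differ by at most $Ce^{-cD}$ when $s\|u\|^2\le2c_1D$. Both are bounded by $e^{-\|u\|^2/4}$ everywhere. Fourier inversion gives $\|f_1-f_0\|_\infty\le Ce^{-cD}$.

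The eigenvalue bounds give $ce^{-0.55\|x\|^2}\le f_i(x)\le Ce^{-\|x\|^2/2.2}$. Therefore

$$\chi^2(f_1\|f_0)\le\|f_1-f_0\|_\infty^{1/2}\int\frac{(f_0+f_1)^{3/2}}{f_0}\le Ce^{-cD}.$$

Since $D=\kappa s^2/(4\varepsilon^2)$, the claim follows for small $\varepsilon$. ∎

### A.4 Proof of Lemma 3 for $\lambda\ge2$

Let $W=(x,y,Z)$ be the $\lambda\times(k+2)$ data matrix of one window. Under the reference law $P_0$, its entries are independent standard Gaussians. Put $s=x^\top y$. Let $U\in\mathbb R^q$ list the other above-diagonal entries of $W^\top W$, together with the diagonal entries divided by 2. Put $H=\|W\|_F^2/16$. Then

$$|s|\le8H,\qquad\|U\|_1\le8(k+2)H,\qquad\mathbb E_0e^{4H}<\infty .$$

Fix a small $\eta>0$ with $8(k+2)\eta(4e)^q\le1/2$. For $\vartheta\in[0,\eta]^q$ and small $|\delta|$, the measure $e^{\vartheta\cdot U+\delta s}dP_0$ is a positive multiple of the law of a Gaussian window. Its precision matrix is close to $I$, has $(1,2)$ entry $-\delta$, and has diagonal entries at most 1. So $\Sigma\in\mathcal S_M$ and $|\rho|\ge|\delta|$, with $\rho=0$ if $\delta=0$. In this subsection $D$ is a positive integer.

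#### Step 1: A polynomial with small norm

Let $\alpha=k+2$ and $g(u)=L_D^{(\alpha)}(u/4)/L_D^{(\alpha)}(0)$, where $L_D^{(\alpha)}$ is the Laguerre polynomial. Its coefficients satisfy $g_0=1$ and $|g_j|\le\binom Dj/j!$. We use the classical identities

$$L_D^{(\alpha)}=\sum_{j=0}^D\binom{\alpha-b-1+D-j}{D-j}L_j^{(b)},\qquad \int_0^\infty L_i^{(b)}L_j^{(b)}u^be^{-u}du=\mathbb 1\{i=j\}\frac{\Gamma(j+b+1)}{j!}.$$

For fixed $b\in(-1,\alpha-1]$, the binomial coefficients are $O(D^{\alpha-b-1})$ and the squared norms sum to $O(D^{b+1})$. Since $L_D^{(\alpha)}(0)\asymp D^\alpha$,

$$\int_0^\infty g(u)^2u^be^{-u/4}du\le CD^{-b-1}.\tag{9}$$

If $m=0$, use $g=1$ instead. Put $J=g(ZZ^\top)$ and

$$Q=(x^\top Jy)^2-(x^\top Jx)(y^\top Jy).$$

In an eigenbasis of $ZZ^\top$, with eigenvalues $u_i$, Lagrange's identity gives $Q=-\sum_{i<j}g(u_i)g(u_j)(x_iy_j-x_jy_i)^2$. Given $Z$, the rotated $x,y$ are still standard Gaussian. This proves the first inequality in

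$$\mathbb E_0Q^2\le C\,\mathbb E_0\sum_{i<j}g(u_i)^2g(u_j)^2\le CD^{-m}.\tag{10}$$

The second inequality is trivial for $m=0$. There are two other cases.

*If $\lambda\le k$,* the unordered eigenvalues have the Wishart density, proportional to $\prod_iu_i^be^{-u_i/2}\prod_{i<j}|u_i-u_j|$ with $b=(k-\lambda-1)/2$. Bound $|u_1-u_2|$ by $u_1+u_2$, and every other difference by $(1+u_i)(1+u_j)$. The density of $(u_1,u_2)$ is then at most $C(u_1+u_2)(u_1u_2)^be^{-(u_1+u_2)/4}$. By (9), each pair contributes at most $CD^{-2b-3}=CD^{-m}$.

*If $\lambda=k+1$,* then $m=1$ and one eigenvalue is zero. The others have a density of the same form with $b=0$, so each has marginal density at most $Ce^{-u/4}$. Pairs containing the zero eigenvalue contribute at most $CD^{-1}$, and the others at most $CD^{-3}$. This proves (10).

Next, $x^\top Jy=s+a_1(U)$ with $a_1=\sum_{j\ge1}g_j\,x^\top Z(Z^\top Z)^{j-1}Z^\top y$. Both $x^\top Jx$ and $y^\top Jy$ are polynomials in $U$. Hence

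$$Q=s^2+2s\,a_1(U)+a_2(U),$$

where $a_1,a_2$ have degree at most $4D$.

For $a=\sum_\beta a_\beta U^\beta$, define $\|a\|_*=\sum_\beta|a_\beta|\,|\beta|!$. The $j$th term of $a_1$ has norm at most $|g_j|(2k)^j(j+1)!$, and the same holds for the terms with $j\ge1$ in $x^\top Jx$ and $y^\top Jy$. Also $\|ab\|_*\le2^{\deg a+\deg b}\|a\|_*\|b\|_*$. Thus $\|a_i\|_*\le C^D$.

#### Step 2: Polynomials as signed mixtures

We claim that there are signed measures $\sigma_1,\sigma_2$ on $[0,\eta]^q$ such that

$$\|\sigma_i\|\le C^D,\qquad |A_i-a_i(U)|\le2^{-D}e^H,\qquad\text{where }A_i=\int e^{\vartheta\cdot U}d\sigma_i(\vartheta).\tag{11}$$

Let $L\ge4D$, and let $\ell_0,\dots,\ell_L$ be the Lagrange polynomials for the nodes $0,1/L,\dots,1$. On the unit circle, $|\ell_j|\le(2L)^L/(j!(L-j)!)$. This also bounds their coefficients.

For $0\le b\le L$, let $\omega_b$ give the point $\eta j/L$ the mass $\eta^{-b}$ times the $b$th coefficient of $\ell_j$. Then $\|\omega_b\|\le\eta^{-b}(4e)^L$. By interpolation, $\int v^ld\omega_b=\mathbb 1\{l=b\}$ for $l\le L$.

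For $a=a_i$, take $\sigma_i=\sum_\beta a_\beta\,\beta!\,\omega_{\beta_1}\otimes\dots\otimes\omega_{\beta_q}$. Its norm is at most $C^D\eta^{-4D}(4e)^{qL}$. The Taylor polynomial of $e^{\vartheta\cdot U}$ of degree $L$ integrates to exactly $a_i(U)$. The remainder contributes at most

$$\|\sigma_i\|\,(8(k+2)\eta)^Le^H\le C^D\eta^{-4D}2^{-L}e^H .$$

Taking $L$ to be a large fixed multiple of $D$ proves (11).

#### Step 3: The priors

Let $\bar A_i=\int e^{\vartheta\cdot U}d|\sigma_i|$ and $T=1+\varepsilon\bar A_1+\varepsilon^2\bar A_2$. Define

$$F_0=T-\tfrac12\varepsilon^2A_2,\qquad F_1=\tfrac12\sum_\pm e^{\pm\varepsilon s}(T\pm\varepsilon A_1).$$

Then $F_0\ge1$. The measure $F_0\,dP_0$ is a positive combination of window laws with $\rho=0$. The measure $F_1\,dP_0$ is a positive combination of window laws with $|\rho|\ge\varepsilon$.

Expand $F_1=T\cosh\varepsilon s+\varepsilon A_1\sinh\varepsilon s$, using (11) and $\bar A_i\le C^De^H$. This gives

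$$\big|F_1-F_0-\tfrac12\varepsilon^2Q\big|\le C\big(\varepsilon^22^{-D}+\varepsilon^3C^D\big)e^{2H}.$$

Take $D=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that $\varepsilon C^D\le2^{-D}$. By (10), $\mathbb E_0(F_1-F_0)^2\le C\varepsilon^4D^{-m}$.

Let $z_i=\mathbb E_0F_i$ and $f_i=F_i/z_i$, as densities with respect to $P_0$. We have $z_0\ge1$, and $z_1\ge z_0/2$ for small $\varepsilon$. Therefore

$$\chi^2(f_1\|f_0)=\frac{z_0^2}{z_1^2}\operatorname{Var}_{f_0}\!\Big(\frac{F_1-F_0}{F_0}\Big)\le4\,\mathbb E_0(F_1-F_0)^2\le C\varepsilon^4\log^{-m}(1/\varepsilon).\qquad∎$$

### A.5 Proof of Theorem 1

**Upper bound for $\lambda=1$.** Let $T_t=0$ if observation $t$ is outside $A$. On $A$, let $T_t=1$ if $|Y_t|>3M$ and $T_t=-1$ otherwise. The test rejects when $\sum_tT_t>0$. Under $H_0$, Lemma 1 gives

$$\mathbb E\,3^{T_t/2}\le1-(1-\sqrt3/2)\,\mathbb P_t(A)\le\exp\big(-e^{-C/\varepsilon^2}/8\big).$$

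Under $H_1(\varepsilon)$, the same bound holds for $\mathbb E\,3^{-T_t/2}$. By independence and Markov's inequality, both errors are at most $\exp(-ne^{-C/\varepsilon^2}/8)$.

**Upper bound for $\lambda\ge2$.** The vectors $u_1,u_2$ exist because $k-m\le\lambda-2$. Condition on the first $k-m$ columns of $Z$. Then $W^\top u_1$ and $W^\top u_2$ are independent $\mathcal N(0,\Sigma')$ vectors, where $\Sigma'$ is the conditional covariance matrix of the remaining variables. Its inverse is a principal submatrix of $\Sigma^{-1}$. So $\Sigma'\in\mathcal S_M$, and the partial correlation is unchanged.

By Lemma 2, $\mathbb ET=(\mathbb E\psi)^2$ is at most $\theta^2\varepsilon^2/16$ under $H_0$ and at least $9\theta^2\varepsilon^2/16$ under $H_1(\varepsilon)$. Also $|T|\le R^{2m}$ and $\mathbb ET^2\le CR^{2m}$. Bernstein's inequality bounds both errors by $\exp(-cn\varepsilon^4R^{-2m})$, and $R^2\asymp\log(1/\varepsilon)$.

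**Lower bounds.** Draw the covariance matrices of the windows independently from one of the priors in Lemma 3. A test with both errors at most $1/4$ forces the two resulting laws to have total variation distance at least $1/2$. Their $\chi^2$-divergence is then at least 1. It equals $(1+\chi^2(f_1\|f_0))^{n/\lambda}-1$. Hence $n\ge\lambda\log2/\chi^2(f_1\|f_0)$, and Lemma 3 finishes the proof. ∎

### A.6 Proof of Theorem 2

**(a)** Consider a triple $(i,j,S)$ with $|S|\le k$. If it is d-separated, it satisfies $H_0$ by the Markov property of (1) at each $t$. Otherwise it satisfies $H_1(\varepsilon)$. There are at most $(k+1)d^{k+2}$ such triples.

Choose the constant in $\bar n$ to cover all $|S|\le k$. By Theorem 1 and a union bound, all these tests agree with d-separation with the stated probability. Given correct answers, PC never conditions on more than $k$ variables and returns the Markov equivalence class of $G$ (Spirtes et al., 2000; Kalisch and Bühlmann, 2007).

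**(b)** Split the nodes into $K=\lfloor d/2\rfloor$ pairs. If one node remains, let it be an independent standard Gaussian. Use the priors of Lemma 3 with no conditioning variables, independently across pairs and windows.

Under $P_0$, every pair uses the null prior, so the graph is empty. Under $P_j$, pair $j$ uses the alternative prior instead, so the graph has exactly one edge. Every realization satisfies Assumption 3.

A successful procedure distinguishes $P_0$ from $K^{-1}\sum_{j=1}^KP_j$ with both errors at most $1/4$. The ratios $dP_j/dP_0$ are independent under $P_0$, so

$$1\le\chi^2\Big(\frac1K\sum_{j=1}^KP_j\,\Big\|\,P_0\Big)=\frac{(1+\chi^2(f_1\|f_0))^{n/\lambda}-1}{K}.$$

Thus $n\ge\lambda\log(1+K)/\chi^2(f_1\|f_0)$, and Lemma 3 gives both lower bounds. ∎
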